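# Optimal Deviation Bounds for Information Theoretic Planning with Corrupted Posterior Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Planners that maximize mutual information (MI) estimate it from posterior samples, which are costly and rarely exact. Zheng, Pacheco and Fisher (2018) bounded the deviation of a robust nested estimator built from exact samples. We strengthen their guarantee and allow an adversary to replace up to a known fraction $\eta$ of the $n$ samples. We assume a known likelihood and Rényi information of order $1+\beta\in(1,2]$ at most $\log K$, with $K\ge2$. Put $\ell=\log(8/\delta)$ and suppose $\eta+\ell/n\le 1/2$. With probability $1-\delta$, our estimator has error at most a constant depending on $\beta$ times

$$\log\Big(1+\Big(\frac K{n\Lambda}\Big)^{\beta}\Big)+\eta\log\frac K\eta+\sqrt{\frac\ell n}\log K,\qquad \Lambda=\log\Big(e+\frac{\min\{1,(K/n)^\beta\}}{\eta+\ell/n}\Big).$$

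The estimator uses neither $K$ nor $\beta$. For $\delta\le1/10$ we prove a matching lower bound, jointly in $n,K,\delta,\eta$. The rate can be arbitrarily larger than the clean rate plus $\eta\log(K/\eta)$, because outliers also limit how much bias can be removed. Cost is measured in posterior samples throughout.

## 1. Introduction

When measurements are expensive, a Bayesian planner can choose each one to maximize its MI with the latent variables (Lindley, 1956). This reward usually has to be estimated from posterior samples, so the quality of a plan depends on a deviation bound for the estimate.

Zheng, Pacheco and Fisher (2018, Proposition 3) obtained such a bound with the M-estimator of Catoni (2012). They use $N$ outer samples and $M$ fresh inner samples for each. With probability $1-2\epsilon$, their error lies within about $(1+\log\epsilon^{-1})\sigma/\sqrt{2N}$ of a bias term, where $\sigma^2$ is the variance of the estimated log-likelihood ratio. Their expansion of the bias of the empirical estimator has leading term $\chi^2/(2M)$. Balancing these terms with $n=N(M+1)$ samples gives the nested Monte Carlo rate $n^{-1/3}$ (Rainforth et al., 2018). The guarantee protects against heavy tails, but every sample must come from the exact posterior.

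Faster rates are known for exact samples. Goda et al. (2020) attain root-mean-square error $O(n^{-1/2})$ by multilevel Monte Carlo, assuming a likelihood-ratio moment of order above two and a logarithmic moment. A single pool can also serve both loops (Huan and Marzouk, 2013), which gives the InfoNCE bound (Poole et al., 2019). Goldfeld et al. (2020) bound the bias of this pooled estimate by $\chi^2/n$ for Gaussian noise, and Meyer et al. (2026) study bias and variance under sample reuse. For a noiseless measurement on $K$ symbols, MI is entropy, and the optimal error is $K/(n\log n)+\log K/\sqrt n$ when $n\gtrsim K/\log K$ (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Hao and Orlitsky (2019) give high-probability bounds for that case. None of these guarantees allows corrupted samples.

We determine the optimal deviation bound under corruption for models with bounded Rényi information of order in $(1,2]$. The upper bound has the sub-Gaussian term $\sqrt{2v\ell/n}$, where $v$ is at most the asymptotic variance of Zheng et al. and $n$ counts all samples. A matching lower bound shows how corruption and confidence restrict bias correction. We then derive a guarantee for a planner that shares samples across actions and stages.

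## 2. Robust Planning from a Shared Pool

### 2.1. Rewards and Sampling Model

Fix a planning stage and a candidate action. Let $\pi$ be the current posterior. Let $P_x$ be the law of the measurement given $X=x$, with known density $p(y\mid x)$. Define

$$P=\int P_x\,\pi(dx),\qquad L_x=\frac{dP_x}{dP},\qquad d(x)=\mathrm{KL}(P_x\|P).$$

The reward is $I=\mathbb E\,d(X)$, and we set $v=\operatorname{Var}d(X)$. We write $Qf=\int f\,dQ$. Our assumption is that

$$\mathbb E_{X\sim\pi}\,P\big(L_X^{1+\beta}\big)\le K^\beta\qquad\text{for some }\beta\in(0,1],\ K\ge2.\tag{1}$$

Equivalently, the Rényi divergence of order $1+\beta$ between the joint law and the product of its marginals is at most $\log K$. For $\beta=1$ this reads $1+\chi^2\le K$.

Clean particles $x_1,\dots,x_n$ are drawn independently from $\pi$. A possibly randomized adversary, who knows the model and the particles, replaces at most $\eta n$ of them by arbitrary points. Here $\eta n$ is a known integer. The planner sees the result $x'_1,\dots,x'_n$ and has no other access to $\pi$. For $\delta\in(0,1)$ put

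$$\ell=\log(8/\delta),\qquad \gamma=\eta+\ell/n,$$

and assume $\gamma\le1/2$ throughout.

This model covers inexact samplers, such as independent Markov chains stopped early. Suppose the draws are independent and each is within total variation $\varepsilon$ of $\pi$. By maximal coupling and Bernstein's inequality, they differ from a clean sample in at most $2n\varepsilon+2\ell$ places, except with probability $e^{-\ell}$.

### 2.2. Pooled Estimate of Information

Let $\bar P_m=m^{-1}\sum_{i\le m}P_{x_i}$, and define $\bar P'_m$ likewise from the observed particles. The MI of the clean empirical distribution is

$$J=\frac1n\sum_{i}\mathrm{KL}(P_{x_i}\|\bar P_n)=\frac1n\sum_i d(x_i)-\mathrm{KL}(\bar P_n\|P).\tag{2}$$

Thus $\mathbb EJ=I-b_n$, where $b_m=\mathbb E\,\mathrm{KL}(\bar P_m\|P)$. We estimate $J$ and $b_n$ separately.

### 2.3. Robust Estimation with Bias Correction

**Trimming.** Compute the $n$ values $\mathrm{KL}(P_{x'_i}\|\bar P'_n)$ and discard the largest $\eta n$. Let $\hat J$ be the sum of the rest, divided by $n$. Trimming is a standard defense in this corruption model (Lugosi and Mendelson, 2021).

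**Extrapolation.** Let $U_j$ be the Chebyshev polynomials of the second kind. For $1\le k\le k_{\max}=\lceil\log(e+1/\gamma)/18\rceil$, define

$$q_k(w)=w^2\Big(\frac{U_{k-1}(\sqrt w)}k\Big)^4=\sum_{j=1}^{2k}c_{kj}w^j,\qquad s_k=\Big\lfloor\frac n{2k}\Big\rfloor,$$

$$\hat b^{(k)}=-\sum_{j=1}^{2k}c_{kj}\,\mathrm{KL}(\bar P'_{js_k}\|\bar P'_n).$$

Note that $2k\le n$, so $s_k\ge n/(4k)$. This is a generalized jackknife. Nowozin (2018) used jackknife corrections for importance-weighted bounds, and the use of polynomials of logarithmic degree comes from the entropy literature cited above.

**Choosing the order.** A larger $k$ removes more bias but amplifies outliers. Start from $0$ and project successively onto the intervals

$$\big[\hat b^{(k)}-e^{9k}\gamma,\ \hat b^{(k)}+e^{9k}\gamma\big],\qquad k=1,\dots,k_{\max}.$$

Call the final point $\hat b$. This rule is a variant of the method of Lepski (1990). Our estimator is

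$$\hat I=\hat J+\hat b .$$

We analyze $\hat I$ with the divergences evaluated exactly. They involve only known finite mixtures, so approximating them needs no further posterior samples. Each equals $\bar P'_n(z\log z)$ for a computable ratio $z\in[0,n]$, and $\hat I$ is $O(n)$-Lipschitz in these values. By Hoeffding's inequality, polynomially many simulations and likelihood evaluations compute $\hat I$ to within $1/n$, except with probability $e^{-\ell}$.

## 3. Properties of the Estimator

We describe the bias, then bound the deviation, and finally show that the bound is optimal. Proofs are in the Appendix. The letter $C$ denotes absolute constants, and $\eta\log(K/\eta)=0$ when $\eta=0$.

**Proposition 1 (bias).** *Under (1), there is a function $h$ such that, for every integer $m\ge1$,*

$$b_m=\int_0^\infty e^{-m\theta}h(\theta)\,d\theta,\qquad 0\le h(\theta)\le\min\{\theta^{-1},\,4K^\beta\theta^{\beta-1}\}.$$

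This representation lets the same weights $c_{kj}$ serve every likelihood. How much they can achieve under corruption is governed by

$$\mu=\min\{1,(K/n)^\beta\},\qquad\Lambda=\log(e+\mu/\gamma).$$

**Proposition 2 (deviation; main result).** *Assume (1) and $\gamma\le1/2$. With probability at least $1-\delta$ over the clean particles, every replacement of at most $\eta n$ of them satisfies*

$$|\hat I-I|\le\sqrt{\frac{2v\ell}n}+\frac C\beta\left[\log\Big(1+\Big(\frac K{n\Lambda}\Big)^\beta\Big)+\eta\log\frac K\eta+\frac\ell n\log^3\!\Big(\frac n\ell\Big)\log K\right].\tag{3}$$

Since $d(X)=\mathbb E[\log L_X(Y)\mid X]$, we have $v\le\operatorname{Var}\log L_X(Y)$. The latter is the asymptotic variance per outer sample in Zheng et al.

For a direct comparison, fix $\delta$ and a model with $v>0$ that satisfies (1) for some $\beta\ge1/2$. This permits $\chi^2=\infty$. Even with $o(\sqrt n/\log n)$ corrupted particles, the right side of (3) is $(1+o(1))\sqrt{2v\ell/n}$, bias included.

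Let $R^*$ be the infimum of the error levels that some estimator guarantees with probability $1-\delta$, over all models satisfying (1) and all adversaries. The estimator may be randomized and may know $K$ and $\beta$.

**Proposition 3 (optimality).** *For all $\beta\in(0,1]$, $K\ge2$, $\delta\le1/10$ and $\gamma\le1/2$,*

$$R^*\asymp\log\Big(1+\Big(\frac K{n\Lambda}\Big)^\beta\Big)+\eta\log\frac K\eta+\sqrt{\frac\ell n}\,\log K,\tag{4}$$

*with constants depending only on $\beta$. The estimator $\hat I$ attains this rate. The lower bound already holds for noiseless measurements of a discrete variable.*

In many robust estimation problems, the optimal error is the clean rate plus a penalty that does not depend on $n$ (Chen et al., 2016). Here corruption also enters through $\Lambda$. For example, take $\beta=1$, $\delta=1/10$ and $n\approx K/\sqrt{\log K}$, and let $K\to\infty$.

- Without corruption, $R^*\asymp1/\sqrt{\log K}$, which tends to zero.
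- With $\eta\approx1/\log^2K$, the penalty $\eta\log(K/\eta)$ also tends to zero. Yet $\Lambda\asymp\log\log K$, so $R^*\asymp\log\log K$, which diverges.

## 4. Sequential Planning with Sample Reuse

Consider greedy planning over $T$ stages with $A\ge2$ actions and observations that are conditionally independent given $X$. Zheng et al. reuse particles through importance weights, a setting that their deviation bound does not cover. We reuse particles by rejection instead.

Suppose a finite envelope $\bar p_a(y)\ge\sup_xp_a(y\mid x)$ is known. Start with $n$ prior samples. After taking action $a$ and observing $y$, keep each particle $x$ independently with probability $p_a(y\mid x)/\bar p_a(y)$. Replace the others by fresh draws from the new posterior. At each stage the planner sees this pool with at most $\eta n$ entries corrupted, and it picks the action with the largest $\hat I$.

**Proposition 4 (plan quality).** *Suppose (1) holds with the same $K,\beta$ for every history and action. Run the estimator with $\delta/(2A^T)$ in place of $\delta$, and assume the resulting $\gamma$ is at most $1/2$. With probability at least $1-\delta$, (3) holds for every action at every stage. At each stage, the chosen reward is then within twice the largest of these $A$ bounds of the best available reward.*

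If the pool is redrawn at every stage, no envelope is needed and $\delta/(AT)$ suffices. Either version draws at most $Tn$ samples, compared with order $TNAM$ for nested estimation with independent samples.

## 5. Conclusion

Under (1), the optimal deviation of an MI estimate is given by (4), jointly in sample size, information bound, confidence and corruption. One estimator attains it without knowing $K$ or $\beta$. The constants are large, and we report no experiments. We have not minimized the number of likelihood evaluations, so multilevel methods may be cheaper when exact posterior samples are easy to obtain.

## References

- Boucheron, S., Lugosi, G., and Massart, P. Concentration inequalities using the entropy method. *Ann. Probab.*, 2003.
- Catoni, O. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, 2012.
- Chen, M., Gao, C., and Ren, Z. A general decision theory for Huber's ε-contamination model. *Electron. J. Statist.*, 2016.
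- Goda, T., Hironaka, T., and Iwamoto, T. Multilevel Monte Carlo estimation of expected information gains. *Stoch. Anal. Appl.*, 2020.
- Goldfeld, Z., Greenewald, K., Niles-Weed, J., and Polyanskiy, Y. Convergence of smoothed empirical measures with applications to entropy estimation. *IEEE Trans. Inf. Theory*, 2020.
- Hao, Y. and Orlitsky, A. Unified sample-optimal property estimation in near-linear time. *NeurIPS*, 2019.
- Huan, X. and Marzouk, Y. Simulation-based optimal Bayesian experimental design for nonlinear systems. *J. Comput. Phys.*, 2013.
- Jiao, J., Venkat, K., Han, Y., and Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inf. Theory*, 2015.
- Lepski, O. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1990.
- Lindley, D. On a measure of the information provided by an experiment. *Ann. Math. Statist.*, 1956.
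- Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: the optimality of trimmed mean. *Ann. Statist.*, 2021.
- Meyer, E., Dahlke, C., and Huan, X. Conditional value-at-risk information gain for risk-aware Bayesian optimal experimental design. arXiv:2612.51162, 2026.
- Nguyen, X., Wainwright, M., and Jordan, M. Estimating divergence functionals and the likelihood ratio by convex risk minimization. *IEEE Trans. Inf. Theory*, 2010.
- Nowozin, S. Debiasing evidence approximations: on importance-weighted autoencoders and jackknife variational inference. *ICLR*, 2018.
- Poole, B., Ozair, S., van den Oord, A., Alemi, A., and Tucker, G. On variational bounds of mutual information. *ICML*, 2019.
- Rainforth, T., Cornish, R., Yang, H., Warrington, A., and Wood, F. On nesting Monte Carlo estimators. *ICML*, 2018.
- Valiant, G. and Valiant, P. Estimating the unseen. *STOC*, 2011.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
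- Zheng, S., Pacheco, J., and Fisher, J. W., III. A robust approach to sequential information theoretic planning. *ICML*, 2018.

## Appendix: Proofs

Put $\rho=n/\ell\ge2$ and $B(M)=\beta^{-1}\log(1+(K/M)^\beta)$. The function $B$ is decreasing, and $B(M/c)\le cB(M)$ for $c\ge1$. We repeatedly use the identity

$$\operatorname{avg}_i\mathrm{KL}(Q_i\|Q)=\operatorname{avg}_i\mathrm{KL}(Q_i\|\bar Q)+\mathrm{KL}(\bar Q\|Q),\qquad\bar Q=\operatorname{avg}_iQ_i.\tag{5}$$

### A. Proof of Proposition 1

Fix $y$ and let $L=L_X(y)$ with $X\sim\pi$. For $P$-almost every $y$, we have $\mathbb EL=1$ and $\kappa_y=\mathbb EL^{1+\beta}<\infty$. The function $\Phi(u)=-\log\mathbb Ee^{-uL}$ is strictly increasing, with $\Phi(u)\le u$ and $\Phi'(0)=1$.

Let $S$ be a sum of $m$ independent copies of $L$. Frullani's formula gives

$$\frac Sm\log\frac Sm=\int_0^\infty\frac Sm\,(e^{-mu}-e^{-Su})\frac{du}u.$$

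For each $S$ the integrand has one sign, and $\mathbb E|S\log(S/m)|<\infty$. Fubini's theorem therefore gives

$$\mathbb E\Big[\frac Sm\log\frac Sm\Big]=\lim_{t\downarrow0}\int_t^\infty\big(e^{-mu}-\Phi'(u)e^{-m\Phi(u)}\big)\frac{du}u.$$

Substitute $\theta=\Phi(u)$ in the second term. Since $\int_{\Phi(t)}^td\theta/\theta\to0$, the limit equals $\int_0^\infty e^{-m\theta}h_y(\theta)d\theta$, where

$$h_y(\theta)=\frac1\theta-\frac1{\Phi^{-1}(\theta)}\in[0,1/\theta].$$

Here $\Phi^{-1}=\infty$ outside the range of $\Phi$.

From $e^{-z}\le1-z+z^{1+\beta}$ we get $\Phi(u)\ge u-\kappa_yu^{1+\beta}$. Let $t=4\kappa_y\theta^\beta$. If $t\le1$, then $\Phi(\theta(1+t))\ge\theta$, so $h_y(\theta)\le t/\theta$. If $t>1$, the same bound is immediate. Take $h=\int h_y\,P(dy)$ and use (1). ∎

We record two consequences. For every $M>0$,

$$\int_0^\infty\min\{1,(M\theta)^{-2}\}\,h(\theta)\,d\theta\le12B(M).$$

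Indeed, for $K\le M$ the integral is at most $(8/\beta)(K/M)^\beta$. For $K>M$, splitting at $1/K$ and $1/M$ bounds it by $4/\beta+\log(K/M)+1/2$.

Next, $q_k(1)=1$ and $|U_{k-1}(\sqrt w)|\le\min\{k,(1-w)^{-1/2}\}$ on $[0,1]$. Hence $0\le q_k(e^{-s\theta})\le\min\{1,(k^2s\theta)^{-2}\}$. By the Chebyshev recurrence, the absolute coefficients of $U_j$ sum to at most $e^j$. Together with $e^{-z}\le\min\{1,z^{-2}\}$, this gives

$$b_m\le12B(m),\qquad0\le\sum_jc_{kj}b_{js_k}\le48B(nk),\qquad\sum_j|c_{kj}|\le\frac{e^{4k}}{k^4}.\tag{6}$$

### B. Tools for Concentration

The first lemma applies the entropy method of Boucheron et al. (2003).

**Lemma 1.** *Let $Z\ge0$ be a function of the clean particles. Suppose that each configuration has a function $\xi(y)\in[0,\Gamma]$ with two properties:*

- *replacing any $x_i$ by $x$ decreases $Z$ by at most $P_{x_i}\xi+P_x\xi$;*
- *$n(\bar P_n\xi^2+P\xi^2)\le\Gamma Z$.*

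*Then for $\alpha\in(0,1]$ and $t>0$, with probability at least $1-2e^{-t}$,*
$$|Z-\mathbb EZ|\le\alpha\mathbb EZ+12\Gamma t/\alpha.$$

*Proof.* Let $Z_i$ be $Z$ with $x_i$ resampled. Then $|Z-Z_i|\le2\Gamma$, so $Z$ is bounded. Jensen's inequality gives

$$\sum_i\mathbb E[(Z-Z_i)_+^2\mid x_1,\dots,x_n]\le2n(\bar P_n\xi^2+P\xi^2)\le2\Gamma Z.$$

Let $|\lambda|\le1/(12\Gamma)$. Tensorize the entropy, and bound each conditional entropy by the conditional covariance of $\lambda Z$ and $e^{\lambda Z}$. This yields

$$\operatorname{Ent}(e^{\lambda Z})\le\sum_i\mathbb E\big[\lambda(Z-Z_i)(e^{\lambda Z}-e^{\lambda Z_i})\mathbf 1_{Z>Z_i}\big]\le6\Gamma\lambda^2\,\mathbb E[Ze^{\lambda Z}].$$

So $F(\lambda)=\log\mathbb Ee^{\lambda Z}$ satisfies $(F/\lambda)'\le6\Gamma F'$. Integrating from zero gives $F-\lambda\mathbb EZ\le6\Gamma\lambda F$ for either sign of $\lambda$. Hence $F-\lambda\mathbb EZ\le12\Gamma\lambda^2\mathbb EZ$. Apply Markov's inequality with $\lambda=\pm\alpha/(12\Gamma)$. ∎

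Let $\phi(z)=z\log z-z+1$. For $1\le a\le\tau$, truncate its variational form (Nguyen et al., 2010):

$$\psi(z)=\max_{-a\le g\le\tau}(gz-e^g+1).$$

The maximizer $g(z)$ is $\log z$ clipped to $[-a,\tau]$. The function $\psi$ is convex, with $\psi'=g$ and $\psi(1)=0$. Direct substitution gives

$$0\le\phi(z)-\psi(z)\le e^{-a}\mathbf 1_{z<e^{-a}}+z\log_+(ze^{-\tau}).\tag{7}$$

We also have

$$(1+z)g(z)^2\le16(a^2+\tau)\psi(z).\tag{8}$$

For $z\ge1$, concavity of $g$ on $[1,\infty)$ gives $\psi\ge(z-1)g/2$, while $(1+z)g^2\le(\tau+2)(z-1)g$. For $z<1$, we have $1-z\le|g|\le2a(1-z)$, and hence $\psi\ge(1-z)^2/2$. This proves (8).

Finally, let $r_\tau(x)=P_x\log_+(L_xe^{-\tau})$, so that $(d-\tau)_+\le r_\tau$. Jensen's inequality and (1) give $\mathbb Ee^{\beta r_\tau(X)}\le1+K^\beta e^{-\beta\tau}$. Thus

$$\mathbb Er_\tau\le\frac{K^\beta e^{-\beta\tau}}\beta,\qquad\frac1n\sum_ir_\tau(x_i)\le\frac{K^\beta e^{-\beta\tau}+1/\rho}\beta,\tag{9}$$

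where the second bound fails with probability at most $e^{-\ell}$.

### C. Proof of Proposition 2

We bound the three terms of
$$\hat I-I=(J-\mathbb EJ)+(\hat J-J)+(\hat b-b_n).$$

**Step 1: the clean pooled estimate.** Take $a=1+\log\rho$ and $\tau=\log K+a/\beta$. By (9), the mean and the sample mean of $r_\tau$ are at most $2/(\beta\rho)$, except with probability $e^{-\ell}$. The variable $\min\{d,\tau\}$ lies in $[0,\tau]$ and has variance at most $v$. By Bernstein's inequality, except with further probability $2e^{-\ell}$,

$$\Big|\frac1n\sum_id(x_i)-I\Big|\le\sqrt{\frac{2v}\rho}+\frac\tau\rho+\frac2{\beta\rho}.$$

Let $w=d\bar P_n/dP$ and $Z=nP\psi(w)$. By convexity and (8), Lemma 1 applies with $\xi=|g(w)|$ and $\Gamma=16(a^2+\tau)$.

The function $z\log_+(ze^{-\tau})$ is convex. So by (7), both $\mathrm{KL}(\bar P_n\|P)-Z/n$ and $b_n-\mathbb EZ/n$ lie in $[0,3/(\beta\rho)]$.

Apply Lemma 1 with $t=\ell$ and $\alpha=1/\Lambda$. We have $\Lambda\le\log(e+\rho)\le a$ and $b_n/\Lambda\le12B(n\Lambda)$. By (2), except with total probability $5e^{-\ell}$,

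$$|J-\mathbb EJ|\le\sqrt{2v/\rho}+12B(n\Lambda)+\frac{C\log^3\rho\,\log K}{\beta\rho}.\tag{10}$$

**Step 2: trimming.** If $\eta=0$, then $\hat J=J$. Otherwise let $S$ be a set of $(1-\eta)n$ unchanged indices, with mixture $P_S$. Since $\bar P'_n\ge(1-\eta)P_S$, identity (5) gives

$$n\hat J\le\sum_{i\in S}\mathrm{KL}(P_{x_i}\|\bar P_n')\le\sum_{i\in S}\mathrm{KL}(P_{x_i}\|P_S)+\eta n\le nJ+\eta n.$$

For the other direction, let $D$ be the set of indices that were changed or discarded, so $|D|\le2\eta n$. Apply (5) with $Q=(1-\eta)\bar P'_n+\eta P$:

$$J\le\frac1n\sum_i\mathrm{KL}(P_{x_i}\|Q)\le\hat J+\log\frac1{1-\eta}+\frac1n\sum_{i\in D}\Big(d(x_i)+\log\frac1\eta\Big).$$

Use $d\le\tau'+r_{\tau'}$ and (9), with $\tau'=\log K+\beta^{-1}\log(1/\eta)$. Except with probability $e^{-\ell}$, every corruption satisfies

$$|\hat J-J|\le\frac C\beta\Big(\eta\log\frac K\eta+\frac1\rho\Big).\tag{12}$$

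**Step 3: corrections of fixed order.** Fix $k\le k_{\max}$, and write $s=s_k$ and $m=js$ with $1\le j\le2k$. Let $G=\mathrm{KL}(\bar P_m\|\bar P_n)$. Applying (5) to all subsets of size $m$ and using exchangeability gives $\mathbb EG=b_m-b_n\le b_s$.

Now take $a=\tau=4k$ and $\alpha=e^{-4k}$. The ratio $z=d\bar P_m/d\bar P_n$ lies in $[0,4k]$; set $z=1$ where the density of $\bar P_n$ vanishes. Define

$$\tilde G=\bar P_n\psi(z)=\max_{|f|\le4k}\big\{\bar P_mf-\bar P_n(e^f-1)\big\}.$$

Since $\phi\ge1/2$ on $[0,e^{-a}]$, inequality (7) shows that the truncation error is multiplicative:

$$0\le G-\tilde G\le4\alpha\tilde G.\tag{13}$$

Put $\xi=8k|g(z)|\le32k^2$. By (8), $\bar P_n\xi^2\le Ck^4\tilde G$. Also $n/m\le4k$ and $|e^{g(z)}-1|\le4k|g(z)|$. Keeping $f=g(z)$ in the maximum shows that replacing $x_i$ by $x$ decreases $n\tilde G$ by at most $P_{x_i}\xi+P_x\xi$.

These facts hold for arbitrary particles. So (13) also holds for the corrupted versions $G',\tilde G'$, and

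$$|\tilde G'-\tilde G|\le64k^2\eta.\tag{14}$$

To use Lemma 1 we must also control $P\xi^2$. Let $H=P(1-w)_+^2$, with $w$ as in Step 1. Then $\mathbb EH\le2b_n\le2b_s$, because $(1-w)_+^2\le2\phi(w)$. By convexity, Lemma 1 applies to $nH$ with $\xi_0=2(1-w)_+$ and $\Gamma=8$.

Splitting according to whether $w\ge1/2$ gives

$$P\xi^2\le2\bar P_n\xi^2+4H\sup\xi^2\le Ck^4(\tilde G+H).$$

Hence Lemma 1 also applies to $n(\tilde G+H)$, with $\xi+\xi_0$ and $\Gamma=Ck^4$. Use both applications with $t=\ell+3k\le4k\ell$, and subtract. Except with probability $4e^{-\ell-3k}$,

$$|\tilde G-\mathbb E\tilde G|\le5\alpha b_s+\frac{Ck^5}{\alpha\rho}.$$

Combining this with (13) and (14) yields

$$|G'-(b_m-b_n)|\le C\alpha b_s+Ck^5\gamma/\alpha.$$

The failure probabilities over all $j$ and $k$ sum to at most $e^{-\ell}\sum_k8ke^{-3k}<e^{-\ell}$.

Now sum with the weights $c_{kj}$. Using $\sum_jc_{kj}=1$, (6) and $b_s/k^4\le48B(nk)$, we obtain

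$$|\hat b^{(k)}-b_n|\le CB(nk)+Cke^{8k}\gamma\le E_k+e^{9k}\gamma,$$

where $E_k=C'(B(nk)+\gamma)$ for an absolute constant $C'$. The last inequality holds because $Cke^{8k}-e^{9k}$ is bounded above.

**Step 4: choosing the order.** The $k$th interval contains a point within $E_k$ of $b_n$, and all its points are within $E_k+2e^{9k}\gamma$ of $b_n$. A projection lies between the old point and any given point of the interval. So the projection at a later step $j$ leaves the error at most the larger of its previous value and $E_j$. Since $E_j$ decreases with $j$,

$$|\hat b-b_n|\le\min_{k\le k_{\max}}(E_k+2e^{9k}\gamma).$$

Choose $k=\lceil\Lambda/18\rceil\le k_{\max}$. Then $B(nk)\le18B(n\Lambda)$, and

$$e^{9k}\gamma\le e^9\gamma\sqrt{e+\mu/\gamma}\le C(\gamma+\mu/\Lambda)\le C(\gamma+B(n\Lambda)).$$

Thus $|\hat b-b_n|\le C(B(n\Lambda)+\gamma)$. Adding (10) and (12) proves (3). The exceptional events depend only on the clean particles, and their total probability is at most $7e^{-\ell}<\delta$. ∎

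### D. Proof of Proposition 3

Jensen's inequality gives $\mathbb Ee^{\beta d(X)}\le K^\beta$, so $\sqrt v\le C\beta^{-1}\log K$. The upper bound then follows from (3), since $\log^3\rho\le C\sqrt\rho$.

For the lower bound let $Y=X$ be discrete. Then $I$ is the entropy $\mathsf H(\pi)$, and (1) reads $\sum_{\pi_i>0}\pi_i^{1-\beta}\le K^\beta$. This holds whenever $\pi$ has at most $K$ atoms. It suffices to bound $R^*$ below by a multiple of each term in (4). Note that $\ell\ge\log80$.

**The sampling term.** Let $\pi_t$ put mass $1-t$ on $0$ and spread mass $t$ evenly over $\lfloor K\rfloor-1$ other points. For $t\le1/3$,

$$\tfrac d{dt}\mathsf H(\pi_t)\ge\log(2(\lfloor K\rfloor-1))\ge\tfrac12\log K.$$

Take $t_0=1/4$ and $t_1=1/4+1/(12\sqrt\rho)$. Then $n\,\mathrm{KL}(\pi_{t_1}\|\pi_{t_0})\le\ell/27$. By the Bretagnolle–Huber inequality, the two errors of any test sum to at least $\frac12e^{-\ell/27}>2\delta$. Hence $R^*\ge\log K/(48\sqrt\rho)$.

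**The corruption term.** Let $\eta>0$. With probability at least $1/2>2\delta$, a sample from $\pi_{\eta/2}$ has at most $\eta n$ nonzero entries. The adversary can then turn it into the sample produced by $\pi_0$. Since $\mathsf H(\pi_{\eta/2})\ge(\eta/4)\log(K/\eta)$, we get $R^*\ge(\eta/8)\log(K/\eta)$.

**The first term.** We use moment-matching priors in the manner of Wu and Yang (2016). We then couple the two samples so that few replacements turn one into the other.

**Lemma 2.** *For every integer $r\ge2$ and $\zeta\in(0,1]$, there are probability measures $\nu_0,\nu_1$ on $[\zeta,4r^2]$ whose moments agree through order $r$, and whose means of $\log u$ differ by at least $\log(1+1/\zeta)/300$.*

*Proof.* Let $\Omega(y)=y(2-y)U_{r-1}(1-y)$ and $\omega(y)=(y+r^{-2})\Omega(y)$. The $r+2$ zeros of $\omega$ are $-r^{-2}$ and $y_j=1-\cos(j\pi/r)$ for $0\le j\le r$. Let $\nu$ give each zero $y$ the signed mass $1/\omega'(y)$. By Lagrange interpolation, $\nu$ annihilates polynomials of degree at most $r$, and $\int(z-y)^{-1}\nu(dy)=1/\omega(z)$.

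From $\Omega(1-\cos t)=\sin t\sin rt$ we get $|\Omega'(y_j)|\ge r$. Also $y_j\ge2j^2/r^2$ and $|\Omega(-r^{-2})|\ge2/r$. So the total variation of $\nu$ is at most $r/2+r+r\sum_{j\ge1}1/(2j^2)\le3r$.

Put $u=1+\zeta+r^2y$, which maps the zeros into $[\zeta,4r^2]$. The formula $\log u=\int_0^\infty[(1+t)^{-1}-(u+t)^{-1}]dt$ gives

$$\int\log u\,d\nu=\int_0^\infty\frac{dt}{(\zeta+t)\,|\Omega(-(1+\zeta+t)/r^2)|}\ge\frac r{180}\log(1+1/\zeta).$$

For the inequality we kept only $t\le1$ and used $U_{r-1}(1+3/r^2)\le re^{\sqrt6}\le12r$. The positive and negative parts of $\nu$ have equal mass, at most $3r/2$. Normalize them and map them by $y\mapsto u$. ∎

Let $R=\mu/\gamma$, and let $R_0$ be a sufficiently large constant depending on $\beta$. The first term of (4) is at most $2\mu\log K$. If $R<R_0$, it is therefore at most $2R_0\gamma\log K$, and the two bounds already proved suffice.

So assume $R\ge R_0$, and set

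$$r=\lceil2\log R\rceil,\quad M_0=256nr,\quad N_0=\max\{M_0,K\},\quad\varepsilon=\tfrac12(1-2^{-\beta})(K/N_0)^\beta,$$

$$M=\varepsilon M_0,\qquad N=\lceil\varepsilon N_0\rceil,\qquad\zeta=M/N\le1.$$

Then $(1-2^{-\beta})\mu/(512r)\le\varepsilon\le\mu$ and $n\mu\ge R\ell$. For large $R_0$ we therefore have $r\ge4$, $n\varepsilon\ge r^3\ell$ and $N\le2\varepsilon N_0$.

*Priors.* Under hypothesis $e\in\{0,1\}$, draw independent weights $W_1,\dots,W_N$ from $(\zeta/u)\nu_e(du)$, placing the remaining probability at $0$. Then $\mathbb EW_i=\zeta$, and the moments under the two hypotheses agree through order $r+1$.

Let $\tilde\pi$ be the normalized weights, taken to be uniform if all weights vanish. Let $\pi$ put mass $1-\varepsilon$ on $0$ and mass $\varepsilon\tilde\pi_i$ on $i$. Every such $\pi$ satisfies (1), because

$$\sum_i\pi_i^{1-\beta}\le1+\varepsilon^{1-\beta}N^\beta\le1+(1-2^{-\beta})K^\beta\le K^\beta.$$

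*Separation.* Put $S_1=\sum_iW_i/M$ and $S_2=\sum_iW_i\log W_i/M$. Their means are $1$ and $\int\log u\,d\nu_e$. When $S_1>0$,

$$\mathsf H(\tilde\pi)=\log M+\log S_1-S_2/S_1.$$

Let $V=\log(4r^2/\zeta)$. In each of $S_1$ and $S_2/V$, the summands have absolute value at most $4r^2/M$ and total variance at most $4r^2/M$. Bernstein's inequality gives $|S_1-1|\le1/r$ and $|S_2-\mathbb ES_2|\le V/r$, except with probability $4e^{-M/(16r^4)}\le4e^{-2\ell}$.

On this event, $\mathsf H(\tilde\pi)$ is within $5V/r$ of $\log M-\int\log u\,d\nu_e$. For large $r$, we have $5V/r\le\log(1+1/\zeta)/1200$ uniformly in $\zeta$. Moreover, $\mathsf H(\pi)-\varepsilon\mathsf H(\tilde\pi)$ is the same under both hypotheses. When the event holds under both, the two rewards therefore differ by at least

$$\frac\varepsilon{600}\log(1+1/\zeta)\ge c_\beta\log\Big(1+\Big(\frac K{n\Lambda}\Big)^\beta\Big)\tag{15}$$

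for some $c_\beta>0$. To check the inequality, use $1/\zeta\ge N_0/M_0$ separately for $K\le M_0$ and $K>M_0$, and then use $M_0\le768n\Lambda$.

*Coupling the counts.* Given the weights, draw independent Poisson counts with means $\lambda_i=W_i/(64r)\le r/16$. Then $\sum_i\mathbb E\lambda_i=4n\varepsilon$. Let $Q_e$ be the marginal law of one count. Expanding $e^{-\lambda}$ and cancelling the matched moments gives

$$\sum_jj\,|Q_0(j)-Q_1(j)|\le\sum_{p\ge r+2}\frac{2^{p-1}|\mathbb E_0\lambda_1^p-\mathbb E_1\lambda_1^p|}{(p-1)!}\le\mathbb E\lambda_1\sum_{p\ge r+1}\frac{(r/8)^p}{p!}\le e^{-r}\,\mathbb E\lambda_1.$$

Couple the two counts maximally, independently for each $i$, and draw the weights from their conditional laws given the counts. Let $\Delta$ be the $\ell_1$ distance between the count vectors. The last display gives

$$\mathbb E\Delta\le4n\varepsilon e^{-r}\le4n\gamma/R.$$

If $\eta n\ge\ell$, Markov's inequality gives $\mathbb P(\Delta\le\eta n)\ge1-8/R$. If $\eta n<\ell$, independence gives $\mathbb P(\Delta=0)\ge e^{-2\mathbb E\Delta}\ge e^{-16\ell/R}$, since each coordinate differs with probability at most $1/2$. In both cases, for $R_0\ge64$,

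$$\mathbb P(\Delta\le\eta n)\ge e^{-\ell/4}.$$

*Coupling the samples.* Draw a common $n_1\sim\mathrm{Bin}(n,\varepsilon)$. Give the $j$th copy of symbol $i$ an independent uniform time stamp, shared by both hypotheses. Under each hypothesis, take the earliest $n_1$ counted copies, completing with independent draws from $\tilde\pi$ if there are too few. Add $n-n_1$ zeros and shuffle uniformly. Given $\pi$, the result is an i.i.d. sample from $\pi$.

By Chernoff's bound, $n_1\le1.5n\varepsilon$ except with probability $e^{-2\ell}$. When $S_1\ge3/4$, the total count is Poisson with mean at least $3n\varepsilon$. It is then at least $1.5n\varepsilon$, except with probability $e^{-2\ell}$.

Suppose both totals are at least $n_1$. Pass from one collection of copies to the other by first inserting and then deleting copies. Each step changes the earliest $n_1$ copies by at most one exchange. So the two shuffles can be coupled to differ in at most $\Delta$ positions.

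*Conclusion.* Under hypothesis $0$, the adversary draws the coupled sample from its conditional law and substitutes it whenever at most $\eta n$ positions differ. Under hypothesis $1$, it does nothing. With probability at least

$$e^{-\ell/4}-11e^{-2\ell}>16e^{-\ell}=2\delta,$$

the estimator receives identical inputs while the rewards differ by at least (15). It therefore cannot guarantee an error below half of (15) with probability $1-\delta$ under both hypotheses. ∎

### E. Proof of Proposition 4

Draw $X$ from the prior, and generate observations and clean pool updates in advance along every branch of the action tree. Along a fixed branch, conditionally on its observations, the pool is i.i.d. from the posterior and independent of $X$. This follows by induction: a retained particle has law proportional to $p_a(y\mid x)\pi(dx)$, and so does a replacement.

There are at most $\sum_{t\le T}A^t\le2A^T$ pairs consisting of an action history and a candidate action. Apply Proposition 2 to each pair and take a union bound. The resulting event covers every branch and every corruption, so it covers the branch that the planner follows. Comparing the estimates for the chosen action and the best action gives the last claim. ∎
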